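# Hyperbolic-Cross RotDCF: Sharp Truncation Rates for the Filters of Rotation-Equivariant Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rotation-equivariant CNN convolves over position and orientation, and RotDCF stores each of its filters as a $K\times K_\alpha$ rectangle of Fourier–Bessel and Fourier coefficients. We determine how far this reduction can go. We work in the continuous model, under the filter bound of the RotDCF stability theorem, and measure the error in the worst case over networks and inputs. Keeping a hyperbolic cross of $n$ coefficients changes the output by $O(n^{-3/4})$, for every non-expansive nonlinearity. At each fixed depth of at least two, with unrestricted filter scales, no prefixed bases do better for ReLU as long as the compressed network obeys the same bound, even if it is widened and retrained. Under these conditions the best product bases have rate $n^{-3/7}$ for the worst nonlinearity and $n^{-1/2+o(1)}$ for ReLU, while the best bases for a regular CNN have rate $n^{-1/2}$. Thus the orientation variable need not increase the number of coefficients. If the compressed network may violate the bound, the worst-case rate over all depths becomes $1/n$ up to logarithms.

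## 1 Introduction

A convolutional neural network (CNN) becomes equivariant to planar rotations when its features carry an orientation index and its convolutions run over position and orientation together [4, 15]. Each filter is then a function of three variables instead of two. Cheng, Qiu, Calderbank and Sapiro [3] reduce the resulting cost by expanding the filter in $K$ Fourier–Bessel (FB) bases in space and $K_\alpha$ Fourier bases in orientation. They prove that this network, RotDCF, is stable to deformations under a bound on the coefficients, assumption (A2) below. Their evidence that the truncation loses little is experimental.

Two questions remain: how much does truncation change the output, and can the count $KK_\alpha$ be lowered? Even the first is not immediate. The bound (A2) puts no weight on the orientation frequency, so admissible filters of full size can lie entirely outside any given truncation.

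This paper answers both questions in the worst case over networks satisfying (A2):

1. A hyperbolic cross of $O(\varepsilon^{-4/3})$ coefficients per filter gives error $\varepsilon$ and preserves equivariance and (A2), c.f. Section 3.1.
2. With unrestricted scales, this is optimal among all prefixed bases if the compressed network keeps (A2). Every product of spatial and angular bases is polynomially worse. Both lower bounds allow arbitrary widening and retraining, c.f. Section 3.2.
3. Without (A2) for the compressed network, the count falls to $\varepsilon^{-1}$ up to logarithms, and no further, c.f. Section 3.3.

| Network and bases | Coefficients per filter for error $\varepsilon$ |
|---|---|
| Equivariant, best product bases, worst nonlinearity | $\Theta(\varepsilon^{-7/3})$ |
| Equivariant, best product bases, ReLU | $\varepsilon^{-2+o(1)}$ |
| Regular CNN, best bases | $\Theta(\varepsilon^{-2})$ |
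| Equivariant, best bases (hyperbolic cross) | $\Theta(\varepsilon^{-4/3})$ |

*Table 1: Worst-case counts at a fixed depth $L\ge2$, with unrestricted scales, when the original and the compressed network both satisfy (A2). The last two rows hold for ReLU and for the worst non-expansive nonlinearity. Each kind of network is approximated by networks of its own kind.*

### 1.1 Related Work

**Decomposed and steerable filters.** FB decomposition and the weighted coefficient norm were introduced for regular CNNs in [12]. After [3], product bases were used for scalings [18] and for rotations with scalings [6]. Steerable filters appear in [15, 16], and separable group convolutions in [8]. We know of no earlier rate or lower bound for the output error of the joint truncation in [3]. The universality results of [17] and the rates of [13] concern approximation of general invariant or equivariant maps by growing networks.

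**Approximation theory.** Hyperbolic crosses are the classical index sets for mixed smoothness [5]. Here the filters have no smoothness in orientation, and the second weight comes from the features instead. We use the trace estimate on circles associated with Agmon and Hörmander [1], and the boundedness of $f\mapsto|f|$ on Sobolev spaces [2, 9]. Our lower bounds adapt the averaging argument from the theory of widths [11]. The gain in Section 3.3 is of the kind discovered by Kashin [7], and we derive it from [10].

## 2 RotDCF Net with Hyperbolic Truncation

### 2.1 Rotation-equivariant Layers

Let $D$ be the unit disk and $\Theta_\alpha$ the rotation by $\alpha$. Integrals over $S^1$ are normalized to total mass one. A filter $F$ on $D\times S^1$ acts at scale $j$ by

$$
(F\star x)(u,\alpha)=\int_{S^1}\int_D x(u+2^j\Theta_{-\alpha}v,\ \alpha+\beta)\,F(v,\beta)\,dv\,d\beta. \tag{1}
$$

This is the joint convolution of [3] after a change of variables. Layer $l$ has scale $j_l$ and $M_l$ channels, and computes

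$$
x^{(l)}(\cdot,\lambda)=\sigma\Big(\sum_{\lambda'}F^{(l)}_{\lambda',\lambda}\star x^{(l-1)}(\cdot,\lambda')+b^{(l)}(\lambda)\Big).
$$

The input and the first-layer filters do not depend on the angles. As in [3], an increase of $j_l$ models pooling.

We use the norm $\|x\|^2=\frac1M\sum_\lambda\iint|x(u,\alpha,\lambda)|^2du\,d\alpha$ and allow all square-integrable inputs on $\mathbb R^2$. A network is the map $\Phi:x^{(0)}\mapsto x^{(L)}$, and we compare networks by

$$
d(\Phi,\tilde\Phi)=\sup_{x\ne0}\frac{\|\Phi(x)-\tilde\Phi(x)\|}{\|x\|}.
$$

On the zero input, each channel has a constant pre-activation $z$, which we call its *offset*. The biases can be chosen to give any offsets. The centered feature $x_c^{(l)}$ is $x^{(l)}$ minus its value on the zero input. Centered features obey the same recursion with no bias and with the nonlinearity $t\mapsto\sigma(t+z)-\sigma(z)$.

### 2.2 Truncated Filters Under Joint Bases

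Let $\psi_k$ be the real FB bases, that is, the Dirichlet eigenfunctions of $D$ with $\int\psi_k^2=\pi$. Their eigenvalues are ordered increasingly and satisfy $\mu_1>4$ and $\mu_k\asymp k$. Let $\varphi_0=1$, and for $m>0$ let $\varphi_m=\sqrt2\cos m\beta$ and $\varphi_{-m}=\sqrt2\sin m\beta$. Write

$$
F=\sum_{k,m} a(k,m)\psi_k\varphi_m,\qquad \langle m\rangle=(1+m^2)^{1/2}.
$$

A *profile* is a sequence of integers $K_m=K_{-m}\ge0$. The *truncated network* keeps the coefficients with $k\le K_m$ and keeps the offsets. It still has the form (1), so it is exactly equivariant.

The rectangle of [3], with $K_\alpha=2B+1$, has $K_m=K$ for $|m|\le B$ and $K_m=0$ otherwise. We propose the hyperbolic cross

$$
K_m=\Big\lfloor \frac n9\,\langle m\rangle^{-4/3}\Big\rfloor. \tag{2}
$$

### 2.3 Number of Parameters

Since $\sum_m\langle m\rangle^{-4/3}\le9$, the cross has at most $n$ coefficients, and a layer has at most $nM_{l-1}M_l$. About a ninth of this budget goes to $m=0$. All orientation frequencies together therefore cost a constant multiple of the orientation-independent part. For the rectangle this multiple is $K_\alpha$, which must grow with the required accuracy.

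## 3 Theoretical Analysis of the Truncation

This section bounds the truncation error and then proves matching lower bounds. Constants $C,c>0$ depend only on their subscripts. Proofs are in the Appendix.

**Assumptions on the layers.** Filters belong to $H_0^1(D)\otimes L^2(S^1)$, with the norm

$$
\|F\|_*^2=\pi\iint|\nabla_vF|^2=\pi^2\sum_{k,m}\mu_k\,a(k,m)^2 .
$$

In the notation of [3], $\|F\|_*=\pi\|a\|_{\rm FB}$. The assumptions of [3] read:

**(A1)** The nonlinearity $\sigma$ is non-expansive.

**(A2)** In every layer $A_l\le1$, where

$$
A_l=\max\Big\{\sup_\lambda\sum_{\lambda'}\|F^{(l)}_{\lambda',\lambda}\|_*,\ \ \frac{M_{l-1}}{M_l}\sup_{\lambda'}\sum_\lambda\|F^{(l)}_{\lambda',\lambda}\|_*\Big\}.
$$

Truncation does not increase $\|F\|_*$. The stability theorem [3, Theorem 3.3] therefore applies to the truncated network with the same constants.

### 3.1 Error of the Truncated Network

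**Theorem 3.1.** *Let $\Phi$ satisfy (A1) and (A2), with any depth, widths and scales. Its truncation $\tilde\Phi$ to any profile satisfies*

$$
d(\Phi,\tilde\Phi)\le C\sup_m\ \langle m\rangle^{-1}(K_m+1)^{-3/4}.
$$

*In particular, the error is at most $Cn^{-3/4}$ for the cross (2), and at most $C(K^{-3/4}+K_\alpha^{-1})$ for the rectangle. For ReLU and $1<s<3/2$, the error of the rectangle is at most $C_{s,L}(K^{-3/4}+K_\alpha^{-s})$.*

The two factors have different origins. A rotating filter is sampled on a whole circle of frequencies. Averaging over that circle improves its worst-case response at frequency $r$ from $r^{-1}$ to $r^{-3/2}$, which gives the exponent $3/4$.

The factor in $m$ comes from smoothness of the features. For $x=\sum_m x_m(u,\lambda)e^{im\alpha}$, put $\|x\|_{(s)}^2=\sum_m\langle m\rangle^{2s}\|x_m\|^2$.

**Proposition 3.2.** *Under (A1) and (A2), for all $l\ge0$:*

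*(a) $\|x_c^{(l)}\|\le2^{-l}\|x^{(0)}\|$ and $\|x_c^{(l)}\|_{(1)}\le(2l+1)2^{-l}\|x^{(0)}\|$.*

*(b) For ReLU and $1<s<3/2$, $\|x_c^{(l)}\|_{(s)}\le C_s^{\,l}\|x^{(0)}\|$.*

**Remark 1.** By (a), assumption (A2) makes the features decay with depth, so the constants in our lower bounds must depend on $L$. The rate in $n$ does not rely on this decay. Suppose only that (A1) holds, that $A_l\le A$ with $A\ge1$, and that each linear layer has operator norm at most one. Then a subset of the cross (2) gives error at most $C(AL)^3n^{-3/4}$.

### 3.2 Lower Bounds for Prefixed Bases

A *competitor* of $\Phi$ is any network satisfying (A2) with the same nonlinearity, depth, scales, and numbers of input and output channels. Its hidden widths, filters and biases are arbitrary.

We use two nonlinearities, ReLU and the following rippled version of it. Let $T_m$ be the Chebyshev polynomial, and let $a_0\in(0,\frac12)$ be an absolute constant fixed in the Appendix. Set

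$$
\sigma_*(t)=t_++\sum_{m=2,4,\dots}g_m(t+m),\qquad g_m(t)=\frac{a_0}{4m}\Big(1-\frac{t^2}{a_0^2}\Big)_+T_m\Big(\frac t{a_0}\Big).
$$

The ripples have disjoint supports in $t<-1$, and $|g_m'|\le(m+2)/(4m)$. Hence $\sigma_*$ satisfies (A1).

**Theorem 3.3.** *Let $\sigma$ be ReLU or $\sigma_*$, and let $L\ge1$. For every filter space $\mathcal V$ of dimension $n\ge1$ there is a one-channel network $\Phi$ of depth $L$, satisfying (A2), such that*

$$
d(\Phi,\tilde\Phi)\ge c_L\,n^{-3/4}
$$

*for every competitor whose last-layer filters lie in $\mathcal V$. For $L\ge2$, the example changes scale once, by a factor $O_L(\sqrt n)$.*

Thus the bases of [3] are optimal, provided that the right ones are kept. The next theorem shows that no product of bases is.

**Theorem 3.4.** *Let $\sigma$ be ReLU or $\sigma_*$, and let $L\ge2$. Let $\mathcal V_1\subset H_0^1(D)$ and $\mathcal V_2\subset L^2(S^1)$ have dimensions $K,K_\alpha\ge1$. For each restriction below, some one-channel network of depth $L$ satisfying (A2) is at least the stated distance from all competitors obeying that restriction.*

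*(a) Last-layer filters in $\mathcal V_1\otimes L^2(S^1)$: distance $c_LK^{-3/4}$.*

*(b) Last-layer filters in $H_0^1(D)\otimes\mathcal V_2$: distance $c_LK_\alpha^{-3/2}$ for ReLU, and $c_LK_\alpha^{-1}$ for $\sigma_*$.*

*(c) First-layer filters in $\operatorname{span}\{\psi_1,\dots,\psi_K\}$: distance $c_LK^{-3/4}$.*

*The example in (a) changes scale as in Theorem 3.3. In (b) and (c) all layers have the same scale.*

By (a) and (b), error $\varepsilon$ forces $KK_\alpha\ge c_L\varepsilon^{-7/3}$ for $\sigma_*$ and $KK_\alpha\ge c_L\varepsilon^{-2}$ for ReLU. Theorem 3.1 matches both exponents. By (b) and (c), the same lower bounds hold without any pooling for the rectangle of [3] with a common $K$ in all layers.

For comparison, consider regular CNNs. They have no index $\alpha$ and have filters in $H_0^1(D)$. We impose the same condition (A2) on them, as in [12].

**Proposition 3.5.** *For regular CNNs under (A1) and (A2), keeping $n$ FB bases gives error at most $Cn^{-1/2}$. Theorem 3.3 holds for them with the lower bound $c_Ln^{-1/2}$.*

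### 3.3 Compression Beyond the Hyperbolic Cross

Theorem 3.3 assumes both a linear space of filters and (A2) for the competitor. Removing either assumption improves the exponent to one.

**Theorem 3.6.** *For $0<\varepsilon<\frac12$, let $n_\varepsilon=\lceil C\varepsilon^{-1}\log^2(1/\varepsilon)\rceil$.*

*(a) There are prefixed filter spaces of dimension at most $n_\varepsilon$, one for the first layer and one for the others, with the following property. Every network satisfying (A1) and (A2) is within $\varepsilon$ of a network of the same architecture with filters in these spaces. The new layers are non-expansive but need not satisfy (A2).*

*(b) There are prefixed codebooks of at most $2^{n_\varepsilon}$ filters such that replacing each $F$ by $\|F\|_*$ times a suitable codeword gives error at most $\varepsilon$ and preserves (A2). For one-channel networks the factor $\|F\|_*$ is unnecessary.*

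*(c) For any $n\ge1$, take either all one-layer ReLU networks of scale $0$ with filter in a given $n$-dimensional space, or any family of $2^n$ maps. Some one-layer, one-channel ReLU network of scale $0$ satisfying (A2) is at distance at least $c/n$ from all of them.*

## 4 Conclusion and Discussion

Under the assumptions of [3], replacing the rectangle by a hyperbolic cross lowers the worst-case number of coefficients from $\varepsilon^{-7/3}$ to $\varepsilon^{-4/3}$. The bases, the equivariance and the stability theorem are unchanged. With unrestricted scales, no other prefixed bases go further while keeping (A2).

These are worst-case statements about the continuous model. We have not analyzed discretization or run experiments. Three points remain open:

- For $L\ge2$ and a bounded ratio between consecutive scales, we have not proved that the cross is optimal among all bases.
- For product bases with ReLU, our upper bound misses the endpoint $s=3/2$.
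- Theorem 3.6 leaves a logarithmic gap.

## Appendix A: Proofs in Section 3

### A.1 Frequency Response of a Filter

Cauchy–Schwarz and $\mu_1>4$ give

$$
\|F\|_{L^1}\le\mu_1^{-1/2}\|F\|_*\le\tfrac12\|F\|_*,\qquad\|\nabla_vF\|_{L^1}\le\|F\|_*. \tag{3}
$$

For fixed $(v,\beta)$, the substitution in (1) preserves measure. Hence $F\star$ has norm at most $\|F\|_{L^1}$ on $L^2$ and on $L^\infty$. As in [3, 12], estimates for one filter pass to a layer through Schur's inequality

$$
\frac1{M_l}\sum_\lambda\Big(\sum_{\lambda'}\|F^{(l)}_{\lambda',\lambda}\|_*\,t_{\lambda'}\Big)^2\le\frac{A_l^2}{M_{l-1}}\sum_{\lambda'}t_{\lambda'}^2. \tag{4}
$$

Let $e_\alpha=(\cos\alpha,\sin\alpha)$. For a planar filter $G$, extended by zero, write

$$
\hat G(\zeta)=\int e^{i\zeta\cdot v}G(v)\,dv,\qquad\hat G(re_\alpha)=\sum_\nu G_\nu(r)e^{i\nu\alpha}.
$$

Plancherel's theorem gives

$$
\int_0^\infty r^3\sum_\nu|G_\nu(r)|^2\,dr=2\|G\|_*^2. \tag{5}
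$$

For a joint filter let $F^m(v)=\int F(v,\beta)e^{im\beta}d\beta$, so that $\sum_m\|F^m\|_*^2=\|F\|_*^2$. If $2^j\xi=re_\gamma$, then (1) gives

$$
F\star e^{i\xi\cdot u+im\alpha}=e^{i\xi\cdot u}\sum_\nu F^m_\nu(r)\,e^{i\nu\gamma}e^{i(m+\nu)\alpha}. \tag{6}
$$

Bounding this matrix by its Hilbert–Schmidt norm at each $\xi$, we obtain, at every scale,

$$
\|F\star x\|\le|F|_s\,\|x\|_{(s)},\qquad |F|_s^2:=\sup_{r\ge0}\sum_{m,\nu}\langle m\rangle^{-2s}|F^m_\nu(r)|^2. \tag{7}
$$

**Lemma A.1.** *Let $G\in H_0^1(D)$, possibly complex-valued.*

*(a) For $0\le s\le2$ and $r\ge0$, $\ \sum_\nu\langle\nu\rangle^{2s}|G_\nu(r)|^2\le C(1+r)^{2s-3}\|G\|_*^2$.*

*(b) If $R\ge2$ and $G$ involves only bases with $\mu_k\ge R^2$, then $\sum_\nu|G_\nu(r)|^2\le CR^{-3}\|G\|_*^2$ for all $r$.*

*(c) If $G$ involves only bases with $\mu_k\le R^2$, then $\sum_\nu|G_\nu(r)|^2\le CRr^{-4}\|G\|_*^2$ for $r\ge2R$.*

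*Proof.* (a) Let $g\in L^2$ be supported in $D$, and let $\mathcal F_1$ be the Fourier transform in $v_1$. By Cauchy–Schwarz,

$$
|\hat g(\zeta)|^2\le2\int|\mathcal F_1g(\zeta_1,v_2)|^2dv_2,
$$

and likewise with the coordinates exchanged. The circle of radius $r$ consists of four graphs of slope at most one over the axes. Integrating over each and using Plancherel gives

$$
\int_{S^1}|\hat g(re_\alpha)|^2d\alpha\le8\sqrt2\,r^{-1}\|g\|_{L^2}^2 .
$$

Apply this to $\partial_1G$ and $\partial_2G$ for $r\ge1$, and use (3) for $r\le1$. This proves the case $s=0$.

Next, $\partial_\alpha^2\hat G(re_\alpha)$ is a combination of the transforms of $v_iG$ and $v_iv_jG$, with coefficients $O((1+r)^2)$. These filters have norm at most $C\|G\|_*$, so the case $s=0$ implies the case $s=2$. Hölder's inequality gives the intermediate cases.

(b), (c) Let $\rho=\rho_{\nu,q}$ be the $q$-th positive zero of the Bessel function $J_{|\nu|}$. These zeros exceed $2$, and for each $\nu$ they are more than $3$ apart [14]. Expand $G$ in the complex FB bases $J_{|\nu|}(\rho|v|)e^{i\nu\theta}/|J_{|\nu|}'(\rho)|$, where $\theta=\arg v$. Their eigenvalues are $\rho^2$, and the coefficients satisfy $\|G\|_*^2=\pi^2\sum\rho^2|a_{\nu,q}|^2$. Lommel's integral

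$$
\int_0^1J_{|\nu|}(\rho t)J_{|\nu|}(rt)\,t\,dt=\frac{\rho J_{|\nu|}'(\rho)J_{|\nu|}(r)}{r^2-\rho^2},
$$

together with $|J_{|\nu|}|\le1$ and Cauchy–Schwarz, gives

$$
|G_\nu(r)|^2\le4\pi^2\Big(\sum_q\rho^2|a_{\nu,q}|^2\Big)\sum_{q:\,a_{\nu,q}\ne0}(\rho^2-r^2)^{-2}.
$$

In (b), for $r\le R/2$ the last sum is at most $C\sum_{\rho\ge R}\rho^{-4}\le CR^{-3}$, while for $r>R/2$ we use (a). In (c), the last sum has at most $R$ terms, each at most $Cr^{-4}$. Summing over $\nu$ finishes the proof. ∎

The next lemma shows that the decay in (a) is attained by individual angular modes.

**Lemma A.2.** *For every integer $p\ge1$ and every $r\ge4p$, there is a real planar filter $G^{p,r}$ with $\|G^{p,r}\|_*=1$ such that, at scale $0$,*

$$
G^{p,r}\star\cos(ru_1)=a\cos(p\alpha)\cos(ru_1+p\pi/2),\qquad a\ge c\,r^{-3/2}.
$$

*Proof.* The function $y(t)=\sqrt t\,J_p(t)$ solves $y''+Qy=0$, where $Q=1-(p^2-\frac14)/t^2$. On $t\ge2p$, the coefficient $Q$ is increasing and lies in $[\frac34,1]$.

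Let $E=y'^2+Qy^2$. Then $E'=Q'y^2\ge0$ and $(E/Q)'=-Q'y'^2/Q^2\le0$. Both $E$ and $E/Q$ tend to $2/\pi$ by the large-argument asymptotics of $J_p$. Hence $\frac3{2\pi}\le E\le\frac2\pi$ on $t\ge2p$.

It follows that $y,y',y''$ are uniformly bounded there, and that at each point $|y|\ge c$ or $|y'|\ge c$. Either bound persists, with $c/2$, on an interval of fixed length. Thus $\int y^2\ge c$ over every unit interval in $t\ge2p$.

Fix a smooth $\chi\ge0$ supported in $[\frac12,1]$ and equal to one on $[\frac58,\frac78]$. Put $G=\chi(|v|)J_p(r|v|)\cos p\theta$. On its support $r|v|\ge2p$, so $|\nabla G|\le C\sqrt r$. Moreover $\hat G(re_\alpha)=i^pa'\cos p\alpha$, where

$$
a'=2\pi r^{-2}\int\chi(t/r)\,y(t)^2\,dt\ge c/r .
$$

Take $G^{p,r}=G/\|G\|_*$. ∎

### A.2 Upper Bounds

*Proof of Proposition 3.2.* (a) Moving the rotation in (1) onto the filter and differentiating gives

$$
\partial_\alpha(F\star x)=F\star\partial_\alpha x+(v^\perp\cdot\nabla_vF)\star x .
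$$

The centered nonlinearity fixes zero and is non-expansive, so it increases neither $|x|$ nor $|\partial_\alpha x|$. By (3) and (4),

$$
\|x_c^{(l)}\|\le\tfrac12\|x_c^{(l-1)}\|,\qquad\|\partial_\alpha x_c^{(l)}\|\le\tfrac12\|\partial_\alpha x_c^{(l-1)}\|+\|x_c^{(l-1)}\| .
$$

Since $\partial_\alpha x^{(0)}=0$, induction gives $\|\partial_\alpha x_c^{(l)}\|\le2l\,2^{-l}\|x^{(0)}\|$, and (a) follows.

(b) We have $\langle m+\nu\rangle\le2\langle m\rangle\langle\nu\rangle$. Therefore (6) and Lemma A.1(a) give $\|F\star x\|_{(s)}\le C\|F\|_*\|x\|_{(s)}$ for $s\le3/2$.

For the nonlinearity we use the theorem of [2, 9]: for $0<s<3/2$ and real $f$, $\||f|\|_{H^s(\mathbb R)}\le C_s\|f\|_{H^s(\mathbb R)}$. It transfers to $S^1$ on multiplying by a nonnegative smooth cutoff.

Let $f\in H^s(S^1)$ and $g=(f+z)_+-z_+$, so that $|g|\le|f|$. If $f+z$ has no zero, then $g$ or $g-f$ is constant, and $\|g\|_{H^s}\le C\|f\|_{H^s}$. Otherwise $|z|\le\|f\|_\infty\le C\|f\|_{H^s}$, and the theorem applied to $f+z$ gives $\|g\|_{H^s}\le C_s\|f\|_{H^s}$. Apply this for each $u$ and each channel, then use (4) and induction. ∎

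**Lemma A.3.** *Let $\Phi$ satisfy (A1) and (A2). Let $\tilde\Phi$ have the same architecture and offsets, and linear layers of operator norm at most one. If $|F-\tilde F|_s\le\delta\|F\|_*$ for every filter, then*

$$
\|\Phi(x)-\tilde\Phi(x)\|\le\delta\sum_{l<L}\|x_c^{(l)}\|_{(s)}.
$$

*For $s=1$ this gives $d(\Phi,\tilde\Phi)\le6\delta$.*

*Proof.* Write $F\star x_c-\tilde F\star\tilde x_c=\tilde F\star(x_c-\tilde x_c)+(F-\tilde F)\star x_c$. By (4) and (7), layer $l$ increases the error by at most $\delta\|x_c^{(l-1)}\|_{(s)}$. For $s=1$, use Proposition 3.2(a) and $\sum_{l\ge0}(2l+1)2^{-l}=6$. ∎

*Proof of Theorem 3.1.* The component $(F-\tilde F)^m$ involves only bases with $k>K_m$. Lemma A.1(b) and $\mu_k\asymp k$ give

$$
|F-\tilde F|_s\le C\sup_m\langle m\rangle^{-s}(K_m+1)^{-3/4}\,\|F\|_*. \tag{8}
$$

The truncated layers satisfy (A2), so Lemma A.3 applies. Use $s=1$ in general, and Proposition 3.2(b) for ReLU. For the cross (2) and $s=1$, the supremum is at most $(9/n)^{3/4}$. ∎

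*Proof of Remark 1.* Let $\delta=Cn^{-3/4}$ be the factor in (8) for the cross with $s=1$. Keep only the part of the cross with $\langle m\rangle\le B:=1/(AL\delta)$. Then $|F-\tilde F|_1\le(\delta+C/B)\|F\|_*$.

Compare the new layer with the old layer preceded by the projection onto $\langle m\rangle\le B$. By (4) and (7) they differ by at most $AB\delta=1/L$ in operator norm. So the new layer has norm at most $1+1/L$.

The recursion for Proposition 3.2(a) now gives $\|x_c^{(l)}\|_{(1)}\le(1+Al)\|x^{(0)}\|$. The argument for Lemma A.3 then bounds $d(\Phi,\tilde\Phi)$ by $eLA(\delta+C/B)(1+AL)\le C(AL)^3\delta$. ∎

### A.3 Lower Bounds

**Periodic inputs.** Our test inputs are bounded by one, depend only on $u_1$, and are periodic. For them, norms are taken with the average over a period in place of the integral in $u$. Proposition 3.2(a) holds with the same proof. Let $[y]_{r,p}$ denote the mean of $y\,e^{-iru_1-ip\alpha}$.

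By (3) and (A2), all centered pre-activations lie in $[-\frac12,\frac12]$. A layer with offset $1$ therefore acts linearly, and a layer with offset $0$ applies ReLU. This holds for both nonlinearities.

Every example has last offset $1$. Suppose that a competitor is at finite distance. Its output must then agree with that of the example far from the support of a compactly supported input. Since $\sigma(z)=1$ only for $z=1$, its last offset is also $1$, and its last layer acts linearly too.

Let $y,\tilde y$ be the centered outputs on a test input $x$. Restrict $x$ to a large square and let the square grow. Receptive fields are bounded, so in the limit

$$
|[y]_{r,p}-[\tilde y]_{r,p}|\le\|y-\tilde y\|\le d(\Phi,\tilde\Phi)\|x\|\le d(\Phi,\tilde\Phi). \tag{9}
$$

Below, $\phi=\psi_1/\|\psi_1\|_*$, which is radial and nonnegative, and $\kappa=\int\phi>0$.

*Proof of Theorem 3.3 and Theorem 3.4(a).* Let $(E_i)$ be an orthonormal basis, for $\|\cdot\|_*$, of the space $\mathcal V$ of permitted last-layer filters. Define

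$$
N=\sum_{i,m}\langle m\rangle^{-2}\|E_i^m\|_*^2,\qquad\Gamma(r,p)^2=\sum_{i,m}\langle m\rangle^{-2}\big|(E_i)^m_{p-m}(r)\big|^2 .
$$

If $\dim\mathcal V=n$, then $N\le n$. If $\mathcal V=\mathcal V_1\otimes L^2(S^1)$, then $N=K\sum_m\langle m\rangle^{-2}\le4K$.

Let $R$ be a positive multiple of $4$. By (5),

$$
\int_R^{2R}\sum_p\Gamma(r,p)^2\,dr\le2NR^{-3}.
$$

Hence there are $r\in[R,2R]$ and an integer $1\le p\le R/4$ with $\Gamma(r,p)^2\le8NR^{-5}$.

Give $\Phi$ offset $1$ in all layers. Its first $L-1$ layers have the filter $\phi$, at a scale $j$ with $\frac12<2^jr\le1$. Each multiplies $\cos(ru_1)$ by a factor of at least $\kappa\cos1$. Its last layer has the filter $G^{p,r}$ at scale $0$. On the input $\cos(ru_1)$, Lemma A.2 gives

$$
|[y]_{r,p}|\ge c_LR^{-3/2}.
$$

For a competitor with last-layer filters $\tilde F_{\lambda'}$, formula (6) gives

$$
[\tilde y]_{r,p}=\sum_{\lambda'}\sum_m(\tilde F_{\lambda'})^m_{p-m}(r)\,\big[\tilde x_c^{(L-1)}(\cdot,\lambda')\big]_{r,m}.
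$$

Expand $\tilde F_{\lambda'}$ in the basis $(E_i)$ and apply Cauchy–Schwarz. The inner sum has modulus at most

$$
\Gamma(r,p)\,\|\tilde F_{\lambda'}\|_*\,\|\tilde x_c^{(L-1)}(\cdot,\lambda')\|_{(1)}.
$$

By (4) and Proposition 3.2(a), $|[\tilde y]_{r,p}|\le\frac32\Gamma(r,p)$, whatever the hidden widths. Now (9) yields

$$
d(\Phi,\tilde\Phi)\ge c_LR^{-3/2}-C\sqrt N\,R^{-5/2}.
$$

Choose $R$ of order $C_L\sqrt n$, or $C_L\sqrt K$, with $C_L$ large. ∎

*Proof of Theorem 3.4(b).* All scales are $0$. Let $\eta_m$ be the norm of the projection of $e^{im\beta}$ onto the complexification of $\mathcal V_2$. Then $\sum_m\eta_m^2=K_\alpha$. For an integer $B\ge1$, choose an even $m\in(2B,4B]$ with $\eta_m^2\le K_\alpha/B$.

At spatial frequency zero, a filter $F$ multiplies the angular mode $m$ by $\iint Fe^{im\beta}$. If $F\in H_0^1(D)\otimes\mathcal V_2$, the function $\beta\mapsto\int F\,dv$ lies in $\mathcal V_2$ and has $L^2$ norm at most $\|F\|_*$. The multiplier is therefore at most $\eta_m\|F\|_*$ in modulus. By (4), every competitor satisfies

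$$
|[\tilde y]_{0,m}|\le\sqrt{K_\alpha/B}\ t_m, \tag{10}
$$

where $t_m$ is the root mean square over channels of $[\tilde x_c^{(L-1)}]_{0,m}$.

In both examples, layers $2,\dots,L$ have the filter $\sqrt2\,\phi(v)\cos m\beta$ and offset $1$. Thus

$$
[y]_{0,m}=(\kappa/\sqrt2)^{L-1}[x_c^{(1)}]_{0,m}.
$$

*ReLU.* Put $p=m/2$ and $r=2m$. Use the first filter $G^{p,r}$ with offset $0$, and the input $\cos(ru_1)$. The mean of $x_c^{(1)}$ over $u$ is $\frac a\pi|\cos p\alpha|$, whose $m$-th Fourier coefficient is $2a/(3\pi^2)$. Hence $|[y]_{0,m}|\ge c_Lm^{-3/2}$.

For the competitor, Lemma A.1(a) and (4) give $t_m\le\|\tilde x_c^{(1)}\|\le Cm^{-3/2}$. By (9) and (10),

$$
d(\Phi,\tilde\Phi)\ge\big(c_L-C\sqrt{K_\alpha/B}\big)\,m^{-3/2}.
$$

*The nonlinearity $\sigma_*$.* Fix a filter $G=h(|v|)\cos\theta$ with $h\ge0$ and $\|G\|_*=1$. Let $\kappa_1=\int v_1G\in(0,\frac12]$, and set

$$
P=32/\kappa_1,\qquad a_0=\kappa_1/P.
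$$

Use $G$ as the first filter, with offset $-m$. The input is the triangle wave in $u_1$ with values in $[-1,1]$, slopes $\pm1/P$ and period $4P$.

If $u_1$ is at distance more than $1$ from the corners of the wave, the centered pre-activation is $\pm a_0\cos\alpha$. Since $m$ is even, the feature there equals $\frac{a_0}{4m}\sin^2\alpha\cos m\alpha$ plus a constant. Its $m$-th Fourier coefficient is $a_0/(16m)$.

The remaining $u_1$ form a fraction $1/P$ of a period. There, by (1) and (3), the feature is $1/(2P)$-Lipschitz in $\alpha$, so its $m$-th coefficient has modulus at most $1/(2Pm)$. Therefore

$$
|[x_c^{(1)}]_{0,m}|\ge\frac{a_0}{16m}\Big(1-\frac1P\Big)-\frac1{2P^2m}\ge\frac{a_0}{32m}.
$$

Proposition 3.2(a) gives $t_m\le3/(2m)$. By (9) and (10),

$$
d(\Phi,\tilde\Phi)\ge\big(c_L-C\sqrt{K_\alpha/B}\big)\,m^{-1}.
$$

In both cases, take $B=\lceil C_LK_\alpha\rceil$ with $C_L$ large. ∎

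*Proof of Theorem 3.4(c).* All scales are $0$. Let $r\ge2\sqrt{\mu_K}$. Use the first filter $G^{1,r}$ with offset $0$, followed by layers with filter $\phi$ and offset $1$. On the input $\cos(ru_1)$,

$$
[y]_{0,0}=2a\kappa^{L-1}/\pi^2\ge c_Lr^{-3/2}.
$$

For a competitor, Lemma A.1(c) and (4) give $\|\tilde y\|\le\|\tilde x_c^{(1)}\|\le C\mu_K^{1/4}r^{-2}$. Take $r=C_L\sqrt{\mu_K}$ with $C_L$ large, and apply (9). ∎

*Proof of Proposition 3.5.* The discarded part of a filter $G$ has $L^1$ norm at most $\mu_{n+1}^{-1/2}\|G\|_*$. The recursion of Lemma A.3 then gives error at most $2\mu_{n+1}^{-1/2}$.

For the lower bound, let $(E_i)$ be an orthonormal basis of $\mathcal V$. By Plancherel, some $\zeta$ with $R\le|\zeta|\le2R$ has $\sum_i|\hat E_i(\zeta)|^2\le CnR^{-4}$.

Use the network from the proof of Theorem 3.3 with $r=|\zeta|$, the input $\cos(\zeta\cdot u)$, and the last filter $G/\|G\|_*$, where $G=\phi(v)\cos(\zeta\cdot v)$. For large $R$,

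$$
\|G\|_*\le CR,\qquad\hat G(\zeta)=\tfrac12\big(\kappa+\hat\phi(2\zeta)\big)\ge\kappa/4.
$$

The output coefficient at frequency $\zeta$ is thus at least $c_LR^{-1}$. For a competitor it is at most $C\sqrt n\,R^{-2}$, by Cauchy–Schwarz and (4). Take $R=C_L\sqrt n$ and apply (9) in the direction of $\zeta$. ∎

### A.4 Proof of Theorem 3.6

We use the following result of Pajor and Tomczak-Jaegermann [10], in its width and entropy forms. Let $|\cdot|$ be a norm on a finite-dimensional Euclidean space, and let $g$ be a standard Gaussian vector in it. For each $k\ge1$ there are a subspace of dimension at most $k$ and a set of at most $2^k$ points, each of which comes within $|\cdot|$-distance $Ck^{-1/2}\,\mathbb E|g|$ of every point of the Euclidean unit ball.

It suffices to obtain error $C\varepsilon$ in (a) and (b). Put $\ell=\log(1/\varepsilon)$. Let $\mathcal U$ be spanned by the $\psi_k\varphi_m$ with $k^{3/4}\langle m\rangle\le1/\varepsilon$, and let $\Pi$ be the truncation to $\mathcal U$. Then $\dim\mathcal U\le C\varepsilon^{-4/3}$, and by (8)

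$$
|F-\Pi F|_1\le C\varepsilon\|F\|_*.
$$

Split $\mathcal U=\mathcal U_0\oplus\mathcal U_1$, where $\mathcal U_0$ is spanned by the bases with $k\langle m\rangle\le1/\varepsilon$ and $\mathcal U_1$ by the rest. We have $\dim\mathcal U_0\le C\ell/\varepsilon$.

Let $g$ be a standard Gaussian vector in $(\mathcal U_1,\|\cdot\|_*)$, and put $Y(r)=(\langle m\rangle^{-1}g^m_\nu(r))_{m,\nu}$. The bases of $\mathcal U_1$ have $\mu_k^{-1}\le C\varepsilon\langle m\rangle$. Parseval's identity gives $\sum_k|\hat\psi_k(\zeta)|^2=\pi^2$ for every $\zeta$. Hence

$$
\mathbb E\|Y(r)\|_{\ell^2}^2\le C\sum_{\langle m\rangle\le1/\varepsilon}\langle m\rangle^{-2}\,\varepsilon\langle m\rangle\le C\varepsilon\ell .
$$

The map $Y$ is $\|g\|_*$-Lipschitz by (3), and $\|Y(r)\|_{\ell^2}\le Cr^{-3/2}\|g\|_*$ by Lemma A.1(a). So $|g|_1=\sup_r\|Y(r)\|_{\ell^2}$ exceeds the maximum over a grid of step $\varepsilon^2$ in $[0,\varepsilon^{-2}]$ by at most $C\varepsilon^2\|g\|_*$. The Gaussian maximal inequality on this grid, with $\mathbb E\|g\|_*\le C\varepsilon^{-2/3}$, gives

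$$
\mathbb E|g|_1\le C\sqrt\varepsilon\,\ell .
$$

The cited result, with $k=\lceil C\ell^2/\varepsilon\rceil$, now provides a subspace and a finite set. Each approximates the unit ball of $\mathcal U_1$ within $\varepsilon/2$ in $|\cdot|_1$.

(a) Add $\mathcal U_0$ to this subspace. Every filter $F$ has an approximation $\tilde F$ in the sum with $|\tilde F-\Pi F|_1\le\frac\varepsilon2\|F\|_*$. On $\mathcal U$ we have $|\cdot|_0\le\varepsilon^{-1}|\cdot|_1$. By (3), (4) and (7), the new layers have norm at most $\frac12+\frac12$, so Lemma A.3 applies. For the first layer, average the approximation over $\beta$, which increases none of these norms.

(b) The unit ball of $\mathcal U_0$ has an $\varepsilon$-net of size $(3/\varepsilon)^{\dim\mathcal U_0}$. Combine it with the finite set above. This covers the unit ball of all filters by $2^{C\ell^2/\varepsilon}$ balls of radius $C\varepsilon$ in $|\cdot|_1$. After doubling the radius, we may take their centers in the unit ball.

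Use these centers as codewords, averaged over $\beta$ for the first layer. Approximating $F/\|F\|_*$ preserves (A2), and Lemma A.3 applies. With one channel, approximate $F$ itself and use the same recursion.

(c) Let $\Phi_G$ be the one-layer ReLU network with filter $G$, scale $0$ and offset $1$. A one-layer ReLU network at finite distance from it also has offset $1$. Testing on small multiples of $\cos(ru_1)$, as in (9), gives

$$
d(\Phi_G,\Phi_{G'})\ge|G-G'|_0.
$$

Let $\mathcal S=\operatorname{span}\{\psi_1,\dots,\psi_{n+1}\}$ and $\Lambda=2\sqrt{\mu_{n+1}}$. Put $q(G)^2=\int_{|\zeta|\le\Lambda}|\hat G|^2$. For every planar filter, $q(G)^2\le\pi\Lambda^2|G|_0^2$.

For $G\in\mathcal S$ we have $\|\nabla G\|_{L^2}^2\le\mu_{n+1}\|G\|_{L^2}^2$. So at least three quarters of the energy of $\hat G$ lies in $|\zeta|\le\Lambda$, and $q(G)^2\ge3\pi\|G\|_*^2/\mu_{n+1}$. Altogether,

$$
d(\Phi_G,\Phi_{G'})\ge cn^{-1/2}q(G-G'),\qquad q(G)\ge cn^{-1/2}\|G\|_*\quad\text{for }G\in\mathcal S. \tag{11}
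$$

Given an $n$-dimensional space, choose $G\in\mathcal S$ with $\|G\|_*=1$ that is orthogonal to it in the inner product of $q$. Then $q(G-G')\ge q(G)$ for every $G'$ in the space, and (11) gives distance at least $c/n$.

Finally, the unit ball of $\mathcal S$ contains $2^{n+1}$ filters at mutual distance at least $\frac12$. By (11) their networks are at least $c/n$ apart. A family of $2^n$ maps cannot come within $c/(3n)$ of all of them. ∎
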